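# Kernel Learning without Dual Variable Corrections: Sharp Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulis, Sustik and Dhillon (2009) learn kernel matrices by cyclic Bregman projections onto distance constraints, and show by example that the optimum can be missed unless the dual variables are corrected. We determine what these corrections are worth. When every constraint is an upper bound on a distance, omitting them costs at most a factor of 4 in the LogDet or von Neumann divergence, and 4 is sharp. For LogDet and such constraints, $k$ uncorrected cycles separated by a scalar damping step give a feasible matrix within a factor $1+4/k$ of optimal, whatever the size or conditioning of the instance. We prove a lower bound of $1+2/k$ for all schemes that run $k$ cycles in the given order, with or without corrections, and restart from bounded linear combinations of earlier dual variables. The corrected algorithm itself can do much worse: with $c$ constraints it can oscillate for $\Omega(\sqrt c)$ cycles with almost no progress. When lower bounds on distances are also allowed, we find the exact worst case of the uncorrected method as a function of the optimal value $\omega$. It grows like $\omega e^{\omega+1}$ for LogDet and, for an identity input, like $\omega\log\omega$ for von Neumann.

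**Keywords:** kernel learning, Bregman projections, LogDet divergence, von Neumann divergence, lower bounds

## 1. Introduction

Projection methods treat a large system of constraints one constraint at a time. Kulis et al. (2009) made them practical for kernel learning by showing that, for an input kernel of rank $r$, a LogDet or von Neumann projection onto a distance constraint takes $O(r^2)$ operations. Their algorithms keep a dual variable for each constraint and use it to undo part of earlier projections. In their Appendix B they show that without these *corrections*, which Tsuda et al. (2005) had omitted, the answer can be suboptimal. They do not bound the error, or the number of cycles needed to remove it, and in their Section 5.3 they suggest looking for a faster method.

This paper addresses these questions. We first consider *shrinking* instances, in which every constraint is an upper bound on a squared distance. This is problem (5) of Kulis et al. (2009). For both divergences the uncorrected method is then a 4-approximation (Theorem 4), and the constant is sharp (Corollary 8).

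For LogDet we go further. If the matrix is pulled toward the input after each uncorrected cycle, then $k$ cycles give an exactly feasible matrix within a factor $1+4/k$ of optimal (Theorem 5). This method stores no dual variables, and its guarantee contains no parameter of the instance. The corrected algorithms have no such guarantee. On a shrinking instance with $O(k^2)$ constraints, their first $k$ cycles alternate between nearly four times the optimal divergence and nearly the input matrix (Theorem 7). Moreover, in the given cyclic order, no use of damping, bounded momentum or corrections improves our excess $4/k$ beyond $2/k$ (Theorem 9).

When lower bounds on distances are allowed as well, the uncorrected method has unbounded ratio. We compute its exact worst case, assuming an identity input for von Neumann (Theorem 10). For example, a LogDet instance of rank two with optimal value 10 can produce an output of divergence above $8\cdot10^5$.

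## 2. Background and Related Work

We review projection methods first, and then worst-case bounds for related problems.

### 2.1 Projections with and without Corrections

Both variants go back to Bregman (1967). See Bauschke and Borwein (1997) for convergence of the uncorrected method to a feasible point, and Dhillon and Tropp (2007) for convergence of the corrected method to the optimum. For squared Euclidean distance, the factor 4 is well known and follows from the triangle inequality; Evron et al. (2023) record it in a learning context. That argument is unavailable here, and Theorem 10 shows that its conclusion can fail.

It is also known that the optimum can be reached asymptotically without one dual variable per constraint (Halpern, 1967; Bauschke and Combettes, 2003). Our damping step is Halpern's anchoring step, applied to inverse matrices. The standard rate for Halpern's method bounds the fixed-point residual of a nonexpansive map (Lieder, 2021), while recent sublinear rates for Bregman projections have instance-dependent constants (Peyré, 2026). We know of no earlier instance-independent approximation ratio for LogDet or von Neumann projections.

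### 2.2 Worst-Case Bounds for Related Problems

Certifying a greedy solution by scaling its dual variables is standard in online covering (Azar et al., 2016), and our upper bounds follow that plan. One-pass rank-one updates are used for ellipsoidal rounding by Woodruff and Yasuda (2022) and Makarychev et al. (2022), with logarithmic losses. Diakonikolas et al. (2022) give multiplicative guarantees for nonnegative least squares with nonnegative data, using a randomized accelerated method.

Sun and Ye (2021) show that cyclic coordinate descent can be slow on unconstrained quadratics from a badly chosen start. Our examples must also respect sign constraints and the prescribed start at zero. Theorem 9 ends with the sparsity argument familiar from Frank–Wolfe lower bounds (Jaggi, 2013). The example in Theorem 10 adapts the classical device of projecting onto slowly rotating lines.

## 3. Optimization Framework

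This section fixes notation and proves the identities behind our upper bounds.

### 3.1 Problem Description

We write $D$ for either of the divergences

$$D_{\ell d}(X,Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-r,\qquad D_{vN}(X,Y)=\operatorname{tr}(X\log X-X\log Y-X+Y).$$

Their generating functions have gradients $\nabla\phi(X)=-X^{-1}$ and $\nabla\phi(X)=\log X$. By the range-space reduction of Kulis et al. (2009, Section 4.2), we may work with positive definite $r\times r$ matrices. The problem is

$$\text{minimize } D(X,X_0)\quad\text{subject to}\quad \operatorname{tr}(A_iX)\le\beta_i,\quad 1\le i\le c. \tag{1}$$

Here $(A_i,\beta_i)=\pm(z_iz_i^T,b_i)$, with $z_i\neq0$ and $b_i>0$. A constraint is *shrinking* if the sign is plus and *stretching* if it is minus. We assume that some positive definite matrix is feasible, which is automatic for shrinking instances. The optimal value is denoted by $\mathrm{OPT}$.

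Every such instance can be realized with distance constraints. For small $\delta>0$, take the rows $0,\delta z_1^T,\dots,\delta z_c^T$ and append the rows of $(I-\delta^2\sum_i z_iz_i^T)^{1/2}$. The resulting matrix $V$ has orthonormal columns. Under the kernel $VXV^T$, the squared distance between the points with rows $0$ and $\delta z_i^T$ is $\delta^2z_i^TXz_i$.

We use two standard facts. First, for $Y\succ0$ the sets $\{X\succ0: D(Y,X)\le C\}$ are compact, and they shrink to $\{Y\}$ as $C\to0$. Second,

$$D(Y,X')=D(Y,X)+D(X,X')+\operatorname{tr}\big((X-Y)(\nabla\phi(X')-\nabla\phi(X))\big). \tag{2}$$

### 3.2 Corrected and Uncorrected Projections

For a dual vector $\nu$, put $E(\nu)=\sum_i\nu_iA_i$ and define $X(\nu)$ by $\nabla\phi(X(\nu))=\nabla\phi(X_0)-E(\nu)$. The dual function is

$$g(\nu)=D(X(\nu),X_0)+\sum_i\nu_i\big(\operatorname{tr}(A_iX(\nu))-\beta_i\big).$$

It is concave, with $g(0)=0$ and $\partial_i g=\operatorname{tr}(A_iX(\nu))-\beta_i$. By (2), every $Y\succ0$ satisfies

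$$D(Y,X(\nu))=D(Y,X_0)-g(\nu)+\sum_i\nu_i\big(\operatorname{tr}(A_iY)-\beta_i\big). \tag{3}$$

In particular, $g(\nu)\le\mathrm{OPT}$ for $\nu\ge0$.

With the other coordinates fixed, a unique value $\hat\nu_i$ makes constraint $i$ tight, and it depends smoothly on the data. A *corrected* projection sets $\nu_i\leftarrow\max(0,\hat\nu_i)$, as in Algorithms 2 and 3 of Kulis et al. (2009). An *uncorrected* projection sets $\nu_i\leftarrow\max(\nu_i,\hat\nu_i)$. It acts only on a violated constraint, and its effect depends only on the current matrix. A *cycle* processes all constraints in order. Both methods start from $\nu=0$, so their first cycles coincide.

**Lemma 1** *Neither kind of projection decreases $g$. An uncorrected projection does not increase $D(Y,X)$ for any $Y\succ0$ satisfying the constraint used. The cyclic uncorrected method converges to a feasible positive definite matrix.*

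**Proof** Each projection maximizes $g$ over an interval containing the current value of $\nu_i$. The second claim then follows from (3). Hence the uncorrected iterates stay in a compact set. By (3) with $Y=X_{t+1}$, each step raises $g$ by $D(X_{t+1},X_t)$, so the steps tend to zero. Any cluster point is therefore feasible. Taking it as $Y$ in the second claim gives convergence. ■

### 3.3 Scaling the Dual Variables

Fix $\nu\ge0$ for which $X(\nu)$ is defined, and write $E=E(\nu)$. For $s\in[0,1]$ let

$$f(s)=-\log\det(X_0^{-1}+sE)\qquad\text{or}\qquad f(s)=\operatorname{tr}\exp(\log X_0-sE),$$

according to the divergence. For $0<\tau<1$ let $\kappa_\tau(s)=\min\{s(1-\tau),\tau(1-s)\}$.

**Lemma 2** *We have*

$$D(X(\nu),X_0)=\int_0^1 sf''(s)\,ds,\qquad g(\tau\nu)-\tau g(\nu)=\int_0^1\kappa_\tau(s)f''(s)\,ds.$$

**Proof** Direct substitution gives $g(s\nu)=f(0)-f(s)-s\sum_i\nu_i\beta_i$ and $f'(s)=-\operatorname{tr}(EX(s\nu))$. The two left sides thus equal $f(0)-f(1)+f'(1)$ and $(1-\tau)f(0)+\tau f(1)-f(\tau)$. Now integrate by parts. ■

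The next lemma uses the theorem of Stahl (2013), formerly the BMV conjecture: if $H$ is symmetric and $E\succeq0$, there is a positive measure $\mu$ on $[0,\infty)$ with $\operatorname{tr}\exp(H-sE)=\int e^{-sx}\,d\mu(x)$ for all $s\ge0$.

**Lemma 3** *For a shrinking instance and either divergence,*

$$g(\tau\nu)\ \ge\ \tau g(\nu)+\tau(1-\tau)\,D(X(\nu),X_0).$$

**Proof** Here $E\succeq0$, and we claim that $f''$ is nonincreasing. For von Neumann this follows from Stahl's theorem. For LogDet, $f''(s)=\sum_j\lambda_j^2/(1+s\lambda_j)^2$, where the $\lambda_j\ge0$ are the eigenvalues of $X_0^{1/2}EX_0^{1/2}$.

The function $w(s)=\kappa_\tau(s)-\tau(1-\tau)s$ has integral zero. It is nonnegative up to $s_0=1/(2-\tau)$ and nonpositive afterwards. Hence $\int wf''=\int w\,(f''-f''(s_0))\ge0$, and Lemma 2 finishes the proof. ■

## 4. Algorithms for Shrinking Constraints

We apply Lemma 3 once to analyze the uncorrected method, and then repeatedly to improve it.

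### 4.1 The Uncorrected Method

**Theorem 4** *On a shrinking instance, for either divergence, the cyclic uncorrected method converges to a feasible $X$ with $D(X,X_0)\le4\,\mathrm{OPT}$. For LogDet, one uncorrected cycle from any starting matrix ends at a feasible matrix.*

**Proof** Every iterate has $g(\nu)\ge0$, so Lemma 3 gives $\mathrm{OPT}\ge g(\nu/2)\ge\frac14D(X(\nu),X_0)$. Pass to the limit using Lemma 1.

For LogDet, each projection adds a positive semidefinite matrix to $X^{-1}$. Thus $X$ decreases in the semidefinite order, and a constraint stays satisfied once it has been processed. ■

### 4.2 Damped Cycles for the LogDet Divergence

The vector $\nu/2$ in this proof is also a good place to start another cycle. Multiplying all dual variables by one scalar does not require knowing them individually, which leads to Algorithm 1.

---
**Algorithm 1** LogDet kernel learning by damped uncorrected cycles.

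**Input:** $X_0$, shrinking constraints $(z_i,b_i)_{i=1}^c$, number of cycles $k$

**Output:** a feasible matrix

1. Set $X=X_0$ and $\tau_0=0$.
2. For $j=1,\dots,k$:
   - For $i=1,\dots,c$: set $p=z_i^TXz_i$, and if $p>b_i$ set $X\leftarrow X-\frac{p-b_i}{p^2}Xz_iz_i^TX$.
   - Save $X$ if $D_{\ell d}(X,X_0)$ is the smallest end-of-cycle value so far.
   - Set $\tau_j=(1+\tau_{j-1}^2)/2$ and $X\leftarrow\big((1-\tau_j)X_0^{-1}+\tau_jX^{-1}\big)^{-1}$.
3. Return the saved matrix.
---

**Theorem 5** *On every shrinking instance, Algorithm 1 returns a feasible $X$ with*

$$D_{\ell d}(X,X_0)\le\Big(\frac{k+3}{k+1}\Big)^2\mathrm{OPT}\le\Big(1+\frac4k\Big)\mathrm{OPT}.$$

*It reads the constraints $k$ times, stores $O(r^2)$ numbers, and uses $O(k(c+r)r^2)$ operations.*

**Proof** Feasibility follows from Theorem 4, and the resource bounds are immediate. Let $\nu^{(j)}$ be the implicit dual vector at the end of cycle $j$, with $\nu^{(0)}=0$. Cycle $j$ starts from $\tau_{j-1}\nu^{(j-1)}$. Let $F$ be the divergence of the output.

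We show by induction that $g(\tau_j\nu^{(j)})\ge\tau_j^2F$ for $j\le k$. This is trivial for $j=0$. A cycle does not decrease $g$, so $g(\nu^{(j)})\ge\tau_{j-1}^2F$. Lemma 3 then gives

$$g(\tau_j\nu^{(j)})\ge\tau_j\big(\tau_{j-1}^2+1-\tau_j\big)F=\tau_j^2F.$$

Hence $F\le\mathrm{OPT}/\tau_k^2$.

The numbers $u_j=1-\tau_j$ satisfy $u_1=\frac12$ and $1/u_{j+1}=1/u_j+1/(2-u_j)\ge1/u_j+\frac12$. Therefore $\tau_k\ge(k+1)/(k+3)$. The last inequality of the theorem reduces to $k(k+2)\le(k+1)^2$. ■

## 5. Lower Bounds

We construct one family of shrinking instances that yields all the lower bounds of this section, for both divergences.

### 5.1 Motivation and Construction

Consider a long chain of constraints whose vectors turn slowly. At the optimum, each constraint is helped equally by its predecessors and its successors. During the first cycle it is helped only by its predecessors, so its dual variable becomes about twice too large. The whole chain therefore acts like a reflection.

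Fix $q\in(0,1)$, a number $\ell$ of chains, and a length $m\ge2$. Let $G$ be the $\ell\times\ell$ matrix with unit diagonal and all other entries $1/(1+q)$. Choose unit vectors $z_{j,t}\in\mathbb R^{\ell m}$ with

$$Q_{(i,s),(j,t)}:=(z_{i,s}^Tz_{j,t})^2=G_{ij}\,q^{|s-t|}.$$

They exist because the entrywise square root of $Q$ is a Kronecker product of positive definite matrices. The matrix $Q$ is positive definite for the same reason. Take $X_0=I$ and the constraints $z_{j,t}^TXz_{j,t}\le1-\eta$, ordered lexicographically.

Write $\nu=\eta y$ and $\|y\|_Q^2=y^TQy$. For both divergences, uniformly on bounded sets as $\eta\to0$,

$$X(\eta y)=I-\eta E(y)+O(\eta^2),\qquad D(X(\eta y),X(\eta y'))=\tfrac{\eta^2}{2}\|y-y'\|_Q^2+O(\eta^3). \tag{4}$$

So the vector of constraint residuals, divided by $\eta$, extends smoothly to $\eta=0$, where it equals $\mathbf 1-Qy$. By the implicit function theorem, each projection converges uniformly on bounded sets to the corresponding coordinate step for this linear residual. We call these limiting steps the *linear model*. They are defined for all real $y$. The parameter $\eta$ will always be chosen last.

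Describe the dual variables $y_1,\dots,y_m$ of a chain by $P_t=\sum_{s\le t}q^{t-s}y_s$. Substituting $y_t=P_t-qP_{t-1}$, with $P_0=0$, gives

$$\sum_sq^{|s-t|}y_s=(\mathcal RP)_t:=(1-q^2)\sum_{s=t}^{m-1}q^{s-t}P_s+q^{m-t}P_m, \tag{5}$$

$$\sum_{s,t}q^{|s-t|}y_sy'_t=(1-q^2)\sum_{t<m}P_tP_t'+P_mP_m'. \tag{6}$$

Let $y^*$ equal $(1,1-q,\dots,1-q,1)/(\ell+q)$ on every chain. By (5), $Qy^*=\mathbf 1$, and so

$$\|y^*\|_Q^2=\frac{\ell}{\ell+q}\big((1-q)m+2q\big). \tag{7}$$

For small $\eta$, the implicit function theorem gives a positive vector $y^*+O(\eta)$ that makes every constraint tight. By (3), the corresponding matrix $X^*$ is optimal, and $\mathrm{OPT}=\frac{\eta^2}{2}\|y^*\|_Q^2+O(\eta^3)$.

### 5.2 A Chain Behaves Like a Single Variable

We compare the linear model with a *scalar model* having one real number $p_j$ per chain. Put $\bar\rho=1-\sum_ip_i-qp_j$. In the scalar model, processing chain $j$ means

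$$p_j\leftarrow p_j+\max(0,\bar\rho)\ \ \text{(uncorrected)},\qquad p_j\leftarrow\max(0,p_j+\bar\rho)\ \ \text{(corrected)}. \tag{8}$$

Let $P^j$ be the vector describing chain $j$. We measure the discrepancy between the models by

$$e=\max_j\|P^j-p_j\mathbf 1\|_*,\qquad\text{where}\quad\|v\|_*=\max_t\,q^{-(m-t)/2}|v_t|.$$

A bound on $e$ confines the disagreement to the ends of the chains.

**Lemma 6** *When chain $j$ is about to be processed, its residual vector $\rho$ in the linear model satisfies $\|\rho-\bar\rho\mathbf 1\|_*\le5\ell e+\sum_i|p_i|$. Processing the chain in both models, with or without corrections, increases $e$ by at most this amount.*

**Proof** We have $\rho=\mathbf 1-\sum_iG_{ij}\mathcal RP^i$ and $\bar\rho=1-(1+q)\sum_iG_{ij}p_i$. By (5), the operator norm of $\mathcal R$ for $\|\cdot\|_*$ is at most $(1-q^2)/(1-\sqrt q)+1\le5$. Also $(\mathcal R\mathbf 1)_t=1+q-q^{m-t+1}$, so $\|\mathcal R\mathbf 1-(1+q)\mathbf 1\|_*\le1$. This proves the first claim.

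Define $(\mathcal Mv)_0=0$ and $(\mathcal Mv)_t=\max\{q(\mathcal Mv)_{t-1},v_t\}$. Use primes for values after processing. When constraint $t$ is reached, its residual is $\rho_t-q(P'_{t-1}-P_{t-1})$. The two projection rules therefore give

$$P'=P+\mathcal M\rho\ \ \text{(uncorrected)},\qquad P'=\mathcal M(P+\rho)\ \ \text{(corrected)}. \tag{9}$$

The map $\mathcal M$ sends $x\mathbf 1$ to $\max(0,x)\mathbf 1$. It is 1-Lipschitz for $\|\cdot\|_*$, because $|(\mathcal Mv-\mathcal Mv')_t|\le\max_{s\le t}|v_s-v'_s|$. Comparing (9) with (8) proves the second claim. ■

### 5.3 The Corrected Algorithms Can Oscillate

**Theorem 7** *For every $\xi\in(0,1)$ and $k\ge1$ there is a shrinking instance with $X_0=I$ and $c=O_\xi(k^2)$ on which the cyclic corrected algorithm, for either divergence, behaves as follows.*

*(a) At the end of cycle $j\le k$, we have $D(X,X_0)\ge(4-\xi)\mathrm{OPT}$ if $j$ is odd, and $D(X,X_0)\le\xi\,\mathrm{OPT}$ if $j$ is even.*

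*(b) Every iterate in the first $k$ cycles satisfies $D(X^*,X)\ge(1-\xi)D(X^*,X_0)$.*

**Proof** We may assume that $k$ is even. For a small $\delta$ depending only on $\xi$, take

$$\ell=1,\qquad q=1-\frac\delta k,\qquad L=\frac{2k}{\delta}\Big(2k+\log\frac1\delta\Big),\qquad m=\lceil L/\delta\rceil.$$

The scalar model is $p\leftarrow1-qp$, so after $j$ cycles $p=(1-(-q)^j)/(1+q)\in[0,1]$. Let $\pi_j$ be 1 for odd $j$ and 0 for even $j$. Then $|p-\pi_j|\le\delta$ for $j\le k$.

By Lemma 6, a cycle replaces $e$ by at most $6e+1$, so $e\le6^k$ throughout. If $m-t\ge L$, then $|P_t-p|\le6^kq^{L/2}\le\delta$. At most $2\delta m$ coordinates remain, and they lie in $[0,1]$. Indeed, $y\ge0$ implies $\mathcal RP\ge P$, so $P+\rho\le\mathbf 1$ in (9).

Since $(1-q)m\ge1/\delta$, equations (6) and (7) now show that after cycle $j$,

$$\|y\|_Q^2\big/\|y^*\|_Q^2=4\pi_j+O(\delta),$$

with an absolute implied constant. Part (a) follows from (4) for small $\eta$.

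After cycle $k$, the triangle inequality gives $\|y^*-y\|_Q\ge(1-O(\sqrt\delta))\|y^*\|_Q$. By (4), this proves (b) for the last iterate. All constraints are tight at $X^*$, so (3) reads $D(X^*,X(\nu))=\mathrm{OPT}-g(\nu)$. This quantity never increases, which proves (b) for the earlier iterates. ■

**Corollary 8** *The constant 4 in Theorem 4 is sharp for both divergences.*

**Proof** Use the instance above, and let $X_1$ be the matrix after the first cycle, which is the same with or without corrections. Since $Q$ has nonnegative entries, all residuals in the linear model are then nonpositive. Hence some matrix $Y=(1-o(\eta))X_1$ is feasible, and $D(Y,X_1)=o(\eta^2)$. By Lemma 1, the uncorrected limit $X$ also has $D(Y,X)=o(\eta^2)$. Thus $X=X_1+o(\eta)$ and $D(X,I)=D(X_1,I)+o(\eta^2)$. ■

### 5.4 Arbitrary Restarts

A *$k$-cycle scheme with bound $B$* produces dual vectors $\nu^{(1)},\dots,\nu^{(k)}$ as follows. To obtain $\nu^{(j)}$, it picks a start $\sum_{i<j}\lambda_{ji}\nu^{(i)}\ge0$ and runs one corrected or one uncorrected cycle in the given order. It then outputs $X(\nu)$ for some $\nu=\sum_{i\le k}\lambda_i\nu^{(i)}\ge0$. All coefficients lie in $[-B,B]$, and every choice may depend on the entire instance. With $B=1$, this class contains Algorithm 1 and both algorithms of Kulis et al. (2009), stopped after $k$ cycles.

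**Theorem 9** *For every $k$, $B$ and $\xi>0$, and either divergence, there is a shrinking instance on which every feasible output of a $k$-cycle scheme with bound $B$ satisfies*

$$D(X,X_0)\ge\Big(1+\frac2k-\xi\Big)\mathrm{OPT}.$$

**Proof** Take $\ell=k+1$. Given the choices of a scheme, run the linear and scalar models with the same choices.

In the scalar model, a cycle activates at most one new chain. To see this, suppose that $p_i=0$ for all $i\ge j$ when the cycle begins. Both rules in (8) set $p_j=\max(0,1-\sum_{i<j}p_i)$. After that, $\sum_ip_i\ge1$, so all later chains stay at zero. Linear combinations do not enlarge the support. Hence the output has $p_{k+1}=0$.

Throughout the run, $|p_i|$ and $e$ are bounded in terms of $k$ and $B$ alone, by (8) and Lemma 6. Put $\sigma=\sum_ip_i$ for the output. Fix $q$ and let $m\to\infty$. Uniformly over all schemes, the first constraint of chain $k+1$ has linear residual $1-\sigma+O(q^{m/2})$. Also, by (6) and the Cauchy–Schwarz inequality,

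$$\|y\|_Q^2=(1-q)m\Big(\sigma^2+q\sum_{i\le k}p_i^2\Big)+O(1)\ \ge\ (1-q)m\,\sigma^2\Big(1+\frac qk\Big)-O(1).$$

For each $m$, convergence to the linear model as $\eta\to0$ is uniform over schemes, since their coefficients are bounded. For small enough $\eta$, feasibility therefore forces $\sigma\ge1-o(1)$. By (4) and (7), the ratio to $\mathrm{OPT}$ is at least

$$\Big(1+\frac qk\Big)\frac{k+1+q}{k+1}-o(1).$$

The first term tends to $1+2/k$ as $q\to1$. Choose $q$, then $m$, then $\eta$. ■

## 6. Constraints of Both Signs

We now allow stretching constraints and take $X_0=I$. For LogDet this loses no generality, by invariance under congruence. For von Neumann it is an assumption.

Let $d$ denote the divergence between positive scalars. For $\Lambda>1$, the point $u\in(1,\Lambda)$ with $d(u,1)=d(u,\Lambda)$ is

$$u=\frac{\Lambda\log\Lambda}{\Lambda-1}\ \ \text{(LogDet)},\qquad u=\frac{\Lambda-1}{\log\Lambda}\ \ \text{(von Neumann)}.$$

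In both cases $u$ increases from 1 to $\infty$ with $\Lambda$. Given $\omega>0$, choose $\Lambda$ so that $d(u,1)=\omega$, and define $\Psi(\omega)=d(\Lambda,1)$. As $\omega\to\infty$, these formulas give $\Psi(\omega)\sim\omega e^{\omega+1}$ for LogDet and $\Psi(\omega)\sim\omega\log\omega$ for von Neumann.

**Theorem 10** *Among instances of (1) with $X_0=I$ and $\mathrm{OPT}=\omega>0$, the supremum of $D(X,I)$ at the limit of the cyclic uncorrected method is exactly $\Psi(\omega)$. Instances with $r=2$ already approach it.*

### 6.1 Proof of the Upper Bound

Let an iterate $X(\nu)$ have eigenvalues $x_j$. The function $f$ of Lemma 2 splits as $\sum_jf_{x_j}$, where

$$f_x''(s)=\frac{t^2}{(1-st)^2},\ \ t=1-\frac1x\ \ \text{(LogDet)},\qquad f_x''(s)=t^2e^{st},\ \ t=\log x\ \ \text{(von Neumann)}.$$

Choose $\tau\in(0,1)$ with $\phi'(u)=(1-\tau)\phi'(1)+\tau\phi'(\Lambda)$, and put $J(x)=\int_0^1\kappa_\tau f_x''$. Since $g(\nu)\ge0$, Lemma 2 gives

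$$\sum_jJ(x_j)\le g(\tau\nu)\le\omega.$$

Evaluating $(1-\tau)f_\Lambda(0)+\tau f_\Lambda(1)-f_\Lambda(\tau)$ shows that $J(\Lambda)=(1-\tau)d(u,1)+\tau d(u,\Lambda)=\omega$. The function $J$ is nonnegative, and strictly increasing on $[1,\infty)$. Hence every $x_j\le\Lambda$.

Let $C=\Psi(\omega)/\omega$ and $w(s)=C\kappa_\tau(s)-s$, so that $\int wf_\Lambda''=0$. As $\kappa_\tau(s)/s$ is nonincreasing, $w$ is nonnegative up to some $s_0$ and nonpositive afterwards. For $x\le\Lambda$, the displayed formulas show that $R=f_x''/f_\Lambda''$ is nonincreasing in $s$. Therefore

$$CJ(x)-d(x,1)=\int_0^1 wf_\Lambda''\,\big(R-R(s_0)\big)\ge0.$$

Summing over the eigenvalues gives $D(X(\nu),I)\le C\omega=\Psi(\omega)$. ■

### 6.2 Proof of the Lower Bound

Let $X^*=\operatorname{diag}(u,1)$ and $Y=\operatorname{diag}(\Lambda,1)$. Call a constraint *admissible* if it is $X_{22}\le1$ or has the form $z^TXz\ge z^TX^*z$. Both $X^*$ and $Y$ satisfy all admissible constraints. Any admissible list containing $X_{11}\ge u$ has optimum $X^*$ and value $\omega$, since $X^*$ is the projection of $I$ onto that constraint alone.

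Say that $X'$ is *reachable* from $X$ if finite sequences of admissible uncorrected projections take $X$ arbitrarily close to $X'$. Projections are continuous, so reachability is transitive. By Lemma 1, it cannot increase $D(X^*,\cdot)$, so reachable sets are compact.

It suffices to show that $Y$ is reachable from $I$. We can then list the constraints of a sequence ending near $Y$ and append $X_{11}\ge u$. By Lemma 1, the cyclic method stays near $Y$ after its first cycle.

*A basic move.* Let $\mathcal S=\{X\succ0:X_{22}=1\}$ and $\theta(X)=\nabla\phi(X)_{11}$. Suppose that $X\in\mathcal S$ violates the admissible constraint with $z=(1,a)^T$. Cycle through that constraint, $X_{22}\le1$ and $X_{22}\ge1$. By Lemma 1, the iterates converge to some $X'\in\mathcal S$ with

$$\nabla\phi(X')-\nabla\phi(X)=\alpha zz^T+\alpha'e_2e_2^T,\qquad\alpha>0.$$

Using (2) and $(X-X^*)_{22}=0$, we obtain

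$$\theta(X')=\theta(X)+\alpha,\qquad D(X^*,X')\ge D(X^*,X)+\alpha\,(X_{11}-u+2aX_{12}). \tag{10}$$

*Leaving the diagonal.* Apply the move to $I$ with $a$ large, and call the result $Z$. Then $\nabla\phi(Z)_{12}=\alpha a\neq0$, so $Z$ is not diagonal. Compactness bounds $\alpha a$, so $\alpha=O(1/a)$. By (10), $D(X^*,Z)\to\omega$ as $a\to\infty$.

*Returning on the other side.* Fix $Z$ and $M>0$. Maximize $\theta(X)+M\,D(X^*,X)$ over the matrices in $\mathcal S$ reachable from $Z$. A maximizer must be diagonal. Otherwise we could choose $a$ with $X_{11}-u+2aX_{12}=-1/(2M)$, and by (10) the move would gain at least $\alpha/2$.

Comparing the maximizer with $Z$ shows that $\theta(X)\ge\theta(Z)$ and $D(X^*,X)\ge D(X^*,Z)-O(1/M)$. Letting $M\to\infty$ along a subsequence gives a reachable matrix $Z'=\operatorname{diag}(x,1)$ with $\theta(Z')\ge\theta(Z)$ and $d(u,x)=D(X^*,Z)$. Now (2) yields

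$$(x-u)\big(\theta(Z')-\theta(Z)\big)=D(Z',Z)>0,$$

so $x>u$. As $D(X^*,Z)\to\omega=d(u,\Lambda)$, we get $x\to\Lambda$. Thus $Y$ is reachable. ■

## 7. Discussion

We describe a related problem where damping also helps, and then the limits of our results.

### 7.1 John Ellipsoids

Let $z_1,\dots,z_c$ span $\mathbb R^r$, and let $\mathcal P=\{x:|z_i^Tx|\le1\text{ for all }i\}$. An approximate John ellipsoid is an ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal P\subseteq\sqrt{(1+\varepsilon)r}\,\mathcal E$. The best earlier bound we know on the number of passes in small space is $O(\varepsilon^{-1}\log(c/r))$ (Cohen et al., 2019; Woodruff and Yasuda, 2024). Below, $\log^*$ is the iterated logarithm.

**Proposition 11** *For $0<\varepsilon<1$, such an ellipsoid can be found in $O(\varepsilon^{-1}+\log^*(c/r))$ passes over the vectors, storing $O(r^2)$ real numbers.*

**Proof** Use LogDet cycles with $X_0^{-1}$ replaced by 0 and all $b_i=1$. Thus $X=S^{-1}$ and $g=\log\det S-W$, where $S=\sum_i\nu_iz_iz_i^T$ and $W=\sum_i\nu_i$. Only $X$ and $W$ are stored. When $X$ is feasible, $W\ge r$, and $\mathcal E=\{x:x^TSx\le1\}$ satisfies $\mathcal E\subseteq\mathcal P\subseteq\sqrt W\,\mathcal E$. Weak duality then also gives $\sup g\le\log\det S-r$.

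Start from $\nu=\mathbf 1$, for which $X$ is feasible. Initially and after each uncorrected cycle $j$, divide $\nu$ by $w_j=W/r$. This raises $g$ by $r\,h(w_j)$, where $h(w)=w-1-\log w$. After the division, the gap $\Delta_j=(\sup g-g)/r$ satisfies

$$0\le\Delta_j\le\log w_j,\qquad h(w_{j+1})\le\Delta_j-\Delta_{j+1}.$$

Since $h(w)\ge w/2-1$, we get $w_{j+1}\le2+2\log w_j$. As $w_0=c/r$, we have $\Delta_j\le2$ after $O(1+\log^*(c/r))$ cycles.

From then on, $h(w)\ge\frac12\log^2w$ gives $\Delta_{j+1}+\frac12\Delta_{j+1}^2\le\Delta_j$. So $1/\Delta_j$ grows by at least $\frac14$ per cycle, and $\Delta_j\le4/k$ after $k$ more cycles. One of the following $k$ cycles then has $h(w_j)\le4/k^2$, that is, $w_j=1+O(1/k)$. ■

### 7.2 Limitations

Theorem 5 needs shrinking constraints, whereas the experiments of Kulis et al. (2009) use both signs. It also needs LogDet, because a von Neumann cycle need not end at a feasible matrix. The instances of Section 5 have rank $r=c$, a fixed order, and a small shrinkage $\eta$. They give no lower bound for fixed rank or random order. Operation counts assume exact arithmetic, and we report no experiments.

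## 8. Conclusions

The value of dual variable corrections depends on the signs of the constraints. With both signs, omitting them can make the LogDet divergence exponential in the optimal value. With upper bounds alone, omitting them costs exactly a factor of 4 in the worst case, and the corrections can need $\Omega(\sqrt c)$ cycles to start recovering it. For LogDet in that setting, scalar damping achieves ratio $1+4/k$, while $1+2/k$ is a barrier for cyclic schemes with bounded restarts. The exact constant between 2 and 4 remains open, as does a comparable bound on the number of von Neumann cycles.
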